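# Testing Many Models of Firm Conduct

Claude

*Autonomous unpublished manuscript*

**Abstract.** Researchers often test several models of firm conduct at once by combining pairwise Rivers–Vuong (RV) statistics into a model confidence set. Duarte, Magnolfi, Sølvsten, and Sullivan (2024) guard a single comparison against weak instruments with a moderate instrument count and an effective $F$-statistic. Working in their Gaussian weak-instrument limit, we determine how far these safeguards extend to $M$ models and $d$ instruments.

Under homoskedasticity, the worst-case probability of rejecting a true model equals the value of a ball covering problem. The smallest constant critical value that protects that model is of order $\sqrt d\,M^{1/d}$. A threshold for $F$ must be at least of order $d\min\{\log M,\sqrt d\}$ to protect a true model, and of order $(d+\log M)^2\log M/d$ to protect all best-fitting models. Thresholds of any larger order suffice if the first-round critical value is used in every round. Under unrestricted heteroskedasticity and $d\ge2$, no threshold suffices: a 95% confidence set over five models can lose the true one with probability above 0.45 while every $F$-statistic is arbitrarily large.

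## 1 Introduction

Economic theory rarely leaves only two candidates for how firms behave. Vertical contracts, cartel memberships, and profit weights each generate a menu of models. A common way to choose from such a menu is to compute the statistic of Rivers and Vuong (2002) for every pair, and then discard models with the model confidence set (MCS) procedure of Hansen, Lunde, and Nason (2011).

Duarte, Magnolfi, Sølvsten, and Sullivan (2024), henceforth DMSS, show that weak instruments can invalidate the RV test, and they offer two safeguards. Their homoskedastic calculations find small size distortions with two to nine instruments, which is the range they recommend. They also diagnose instrument strength with an effective $F$-statistic, which they expect to stay informative under heteroskedasticity. Both safeguards are derived for two models and then applied pair by pair. DMSS justify the resulting confidence set when instruments are strong and leave its general coverage open.

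In this paper, we find the limits of both safeguards. All results concern the Gaussian limit that arises under the weak-instrument asymptotics of DMSS.

Our first result is an exact formula. Suppose errors are homoskedastic and one candidate is true, and invert the standardized moment vector of that model in the unit sphere. A rival can beat the true model at critical value $c$ only if the inverted vector falls in a ball of radius $1/(2c)$. Every arrangement of such balls can be approached by some set of rivals. It follows that a safe constant critical value is of order $\sqrt d\,M^{1/d}$, whereas $\sqrt{\log M}$ is enough with strong instruments. For any fixed $d$, the worst-case coverage of the MCS is $O(1/M)$.

The problem also arises with few models. With two homoskedastic instruments and eight models, a 95% MCS can drop the true model more than 26% of the time. With sufficiently severe heteroskedasticity and $d\ge2$, five models can produce an error rate above 45%, however large the $F$-statistics are required to be.

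We then ask how large $F$ must be under homoskedasticity. To protect a true model, the threshold is of order $d\min\{\log M,\sqrt d\}$, which is bounded in $M$. To protect all best-fitting models when every candidate may be false, it is of order $(d+\log M)^2\log M/d$. Below these orders, the worst-case error probability tends to one. Above them, it is asymptotically at most the nominal level, provided the first-round critical value is kept throughout. A modified $F$-statistic extends the second guarantee to arbitrary heteroskedasticity.

Our results add to the literature on degenerate model selection tests. Shi (2015) and Schennach and Wilhelm (2017) modify likelihood-based tests to restore size. Bei and Navjeevan (2026) and Vestre (2026) develop valid inference on a single nonlinear restriction near a singularity, and Vestre's Gaussian limit has the same form as the two-model limit here. We instead study how errors from many degenerate comparisons accumulate. The role of nearly perfect correlation in our worst case parallels the IV $t$-test (Stock and Yogo, 2005; Lee, McCrary, Moreira, and Porter, 2022). A cubed logarithm is familiar from simultaneous $t$-tests (Fan, Hall, and Yao, 2007). Our thresholds use the Gaussian surface area bounds of Ball (1993) and Nazarov (2003), and one lower bound adapts Nazarov's random polytopes.

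Section 2 sets up the limit problem. Section 3 computes the worst case for a true model, and Section 4 derives the thresholds for instrument strength. Section 5 concludes. Appendix A contains the proofs.

## 2 Testing Environment

A researcher observes prices $p_i$, instruments $z_i\in\mathbb R^d$, and the markups $\Delta_{mi}$ implied by models $m=1,\dots,M$, where $M\ge2$. All variables are residualized on the cost shifters. The lack of fit of model $m$ is $Q_m=g_m'Wg_m$, where $g_m=E[z_i(p_i-\Delta_{mi})]$ and $W=E[z_iz_i']^{-1}$.

In the weak-instrument framework of DMSS, $\sqrt nW^{1/2}g_m$ equals a fixed vector $\mu_m$. The sample analogs then converge jointly to
$$X=(X_1',\dots,X_M')'\sim N(\mu,V),$$
where $V$ is consistently estimable and is treated as known.

We call a pair $(\mu,V)$ with $V$ positive definite a *design*. It is *homoskedastic* if $V=\Sigma\otimes I_d$. Model $m$ is *best* if it minimizes $\|\mu_m\|$, and *true* if $\mu_m=0$, as holds under correct specification. When we let $d$ or $M$ grow, we do so within this limit. The level $\alpha\in(0,1/2)$ is fixed, and $q_d$ is the $1-\alpha$ quantile of the $\chi_d$ distribution.

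**RV Statistics:** Let $\xi^*\sim N(0,V)$ be independent of $X$. The RV statistic and its simulated counterpart are
$$T_{mk}=\frac{\|X_m\|^2-\|X_k\|^2}{\hat\sigma_{mk}},\qquad G_{mk}=\frac{2(X_m'\xi_m^*-X_k'\xi_k^*)}{\hat\sigma_{mk}},$$
where $\hat\sigma_{mk}>0$ makes $G_{mk}$ standard normal given $X$. A large $T_{mk}$ is evidence against $m$. We write $P^*$ for probability given $X$.

**Model Confidence Sets:** For a set $S$ of models, let $\hat c(S)$ be the $1-\alpha$ quantile of $\max_{m\ne k\in S}|G_{mk}|$ under $P^*$. The *sequential MCS* used by DMSS starts with all models. In each round it finds the largest $T_{mk}$ among the remaining set $S$. It drops $m$ if this statistic exceeds $\hat c(S)$, and stops otherwise.

The *fixed MCS* does the same with $\hat c=\hat c(\{1,\dots,M\})$ in every round. Since $q_1\le\hat c(S)\le\hat c$, any model dropped by the fixed MCS is also dropped by the sequential MCS.

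**Effective $F$-Statistic:** For a pair $(m,k)$, define
$$\sigma_\pm^2=\frac{\operatorname{tr}\operatorname{Var}(X_m\pm X_k)}{d},\qquad U_\pm=\frac{X_m\pm X_k}{\sigma_\pm},\qquad \rho=\frac{\operatorname{tr}\operatorname{Cov}(U_-,U_+)}{d}.$$
In these coordinates, the diagnostic of DMSS is
$$F_{mk}=\frac{\|U_-\|^2+\|U_+\|^2-2\rho\,U_-'U_+}{2d}.\tag{1}$$
They compare it with critical values that depend on $d$ and $\rho^2$. Let $F_{\min}$ be its minimum over pairs. In homoskedastic designs,
$$T_{mk}=U_-'U_+/D,\qquad D^2=\|U_-\|^2+\|U_+\|^2+2\rho\,U_-'U_+.\tag{2}$$

*Remark 1.* Every design we construct is the limit of an iid sampling model. In each, the $d$ coordinates are independent, and coordinate $j$ has some covariance matrix $\Sigma^{(j)}$ across models. Draw $z_i$ uniformly from the vectors $\pm\sqrt d\,\mathbf e_j$, where $\mathbf e_j$ is the $j$th basis vector. Given $z_i$, draw $(e_{1i},\dots,e_{Mi})$ from the corresponding $N(0,\Sigma^{(j)})$. Let $e_{1i}$ be the cost shock and set $p_i-\Delta_{mi}=z_i'\mu_m/\sqrt n+e_{mi}$.

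## 3 Rejection of the True Model

### 3.1 The Worst Case under Homoskedasticity

For $Z\sim N(0,I_d)$, define
$$\beta_d(J,c)=\sup_{v_1,\dots,v_J\in\mathbb R^d}\Pr\left(\min_{j\le J}\left\|\frac{Z}{\|Z\|^2}-v_j\right\|<\frac1{2c}\right).$$
This is the most mass that $J$ balls of radius $1/(2c)$ can capture from an inverted normal vector.

**Proposition 1.** *Fix $d\ge1$, $M\ge2$, and $c>0$. Consider all homoskedastic designs in which model 1 is true.*

*(i) The supremum of $\Pr(\max_{k\ge2}T_{1k}>c)$ equals $\beta_d(M-1,c)$.*

*(ii) For either MCS, the supremum of the probability of dropping model 1 lies between $\beta_d(M-1,q_d)$ and $\beta_d(M-1,q_1)$.*

*(iii) For every $J\ge1$,*
$$\Pr\big(\chi_d>6cJ^{-1/d}\big)\le\beta_d(J,c)\le J\big(\sqrt{d/e}\,/c\big)^d.$$

With one instrument, part (ii) gives the exact worst-case coverage of the MCS. For any fixed $d$, parts (ii) and (iii) bound worst-case coverage by $\Pr(\chi_d\le6q_d(M-1)^{-1/d})=O(1/M)$. Parts (i) and (iii) also give the cost of a repair through a larger critical value.

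**Corollary 1.** *Let $c^*$ be the infimum of the constants $c$ such that $\Pr(\max_kT_{1k}>c)\le\alpha$ in every homoskedastic design in which model 1 is true. Then*
$$\frac{q_d}{6}(M-1)^{1/d}\le c^*\le\sqrt{d/e}\left(\frac{M-1}{\alpha}\right)^{1/d}.$$

Thus $c^*$ is of order $\sqrt d\,M^{1/d}$, with constants depending only on $\alpha$. Two instruments require a critical value of order $\sqrt M$. The usual order $\sqrt{\log M}$ is recovered when $d$ is of order $\log M$.

The polynomial growth comes from the standard error. A rival whose implied cost shock is nearly collinear with the true one can have $\hat\sigma_{1k}$ close to zero on a small set of samples. That set matters little for one rival, but different rivals can occupy different sets.

*Example 1:* Let $d=2$, $M=8$, and $\alpha=0.05$, so that $q_2<2.448$. Place $v_2,\dots,v_8$ at equal spacing on the circle of radius 2.4. Take $X_1=Z$ and $X_k=Z+\varepsilon^k(Z-2v_k)$, perturbed as in Lemma A.2. As $\varepsilon\to0$,
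$$T_{1k}\to\frac{5.76-\|Z-v_k\|^2}{2\|Z-v_k\|},$$
which exceeds 2.448 when $\|Z-v_k\|<0.98$.

These seven discs are disjoint. Each has probability above 0.038, from the first three terms of the Poisson series for a noncentral $\chi^2_2$ distribution. By Lemma A.2, the MCS drops the true model with probability above 0.26 for small $\varepsilon$.

Every pair has $F\to5.76$ and $\rho^2\to1$. For two instruments, DMSS report a size critical value of zero. Their strictest power critical value is 3.3 at $\rho^2=0.75$, and they report that it falls as $\rho^2$ rises. By these values, the instruments pass both diagnostics.

### 3.2 Heteroskedasticity

Proposition 1 is most damaging with one instrument, where the size diagnostic of DMSS can warn the researcher. Heteroskedasticity allows the same errors with any number of instruments and removes the warning.

**Proposition 2.** *Fix $d\ge2$, $M\ge2$, $\rho_0\in(0,1)$, $f>0$, and $\delta>0$. There is a design in which model 1 is the only true model and*

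*(i) every pair has $|\rho|$ within $\delta$ of $\rho_0$;*

*(ii) $\Pr(F_{\min}\ge f)\ge1-\delta$;*

*(iii) both versions of the MCS drop model 1 with probability at least $\beta_1(M-1,q_1)-\delta$.*

Table 1 evaluates the bound at $\alpha=0.05$. Since $1/q_1>1/2$, a run of $j$ intervals can cover the event $1/2<1/Z<(j+1)/2$. This event has probability $\Phi(2)-\Phi(2/(j+1))$. We divide the $M-1$ intervals as evenly as possible between the two signs.

**Table 1: Attainable Probabilities of Dropping the True Model from a 95% MCS**

| Number of models | 2 | 3 | 4 | 5 | 11 |
|---|---|---|---|---|---|
| Lower bound on $\beta_1(M-1,q_1)$ | 0.135 | 0.271 | 0.365 | 0.459 | 0.693 |

In the construction, one instrument generates the RV statistics and another generates the large $F$-statistics. The second varies only where cost shocks are very small. The example therefore uses severe heteroskedasticity, and it does not address designs with bounded variance ratios.

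## 4 Diagnosing Weak Instruments with Many Models

Suppose a researcher trusts the MCS only when $F_{\min}\ge f$. She makes an undetected error if this screen is passed and a model that should be retained is dropped. We now find the order of $f$ that controls the probability of such an error. Both propositions concern arbitrary sequences of triples $(d,M,f)$ with $f\ge1$.

### 4.1 Protecting a True Model

Define
$$h_0(d,M)=d\min\{\log M,\sqrt d\}.$$

**Proposition 3.** *Let $\mathcal E_0$ be the supremum of $\Pr(\text{model 1 is dropped and }F_{\min}\ge f)$ over homoskedastic designs in which model 1 is true.*

*(i) If $f/h_0\to\infty$, then $\limsup\mathcal E_0\le\alpha$ for the fixed MCS.*

*(ii) If $f/h_0\to0$, then $\mathcal E_0\to1$ for both versions of the MCS.*

For the fixed MCS, a threshold of order larger than $d^{3/2}$ thus protects a true model against any number of rivals. A rival that passes the screen and fits better in the sample must be close to the true model. All such comparisons are driven by the same $d$-dimensional error, which limits the effect of adding rivals.

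### 4.2 Protecting the Best Models under Misspecification

DMSS favor model selection because all candidates may be false. The MCS then aims to retain every best model, and the relevant order becomes
$$h(d,M)=\frac{(d+\log M)^2\log M}{d}.$$

To cover heteroskedasticity as well, let $V_{(mk)}$ be the covariance matrix of $(X_m',X_k')'$. Let $\ell_{mk}$ be the largest absolute eigenvalue of $\operatorname{diag}(I_d,-I_d)V_{(mk)}$, and define
$$\tilde F_{mk}=\frac{\hat\sigma_{mk}^2}{8d\,\ell_{mk}^2}.$$
This statistic compares the slope of the difference in fit with its largest curvature. In homoskedastic designs it equals $D^2/\{2d(1+|\rho|)^2\}$, which is $F_{mk}$ when $\rho=0$.

**Proposition 4.** *Let $\mathcal E$ be the supremum of $\Pr(\text{some best model is dropped and }F_{\min}\ge f)$ over homoskedastic designs.*

*(i) If $f/h\to\infty$, then $\limsup\mathcal E\le\alpha$ for the fixed MCS.*

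*(ii) If $f/h\to0$, then $\mathcal E\to1$ for both versions of the MCS, even among designs in which all models fit equally well.*

*(iii) Both statements remain true if $\tilde F$ replaces $F$ and the supremum is taken over all designs.*

When all models fit equally well, either MCS errs exactly when its first round rejects. Hence $h$ is also the sharp order for the size of the sequential procedure under the null of equal fit. We do not claim an upper bound for the sequential procedure in other configurations.

The order $h$ is equivalent to $d\log M+(\log M)^3/d$. These terms reflect the bias and the skewness that DMSS identify for one comparison, and additional models amplify skewness faster than bias. For fixed $d$, the threshold grows as $(\log M)^3$. No choice of $d$ brings it below order $(\log M)^2$. The lower bound uses only values of $\rho^2$ near $0$ and $1/4$, so it does not rely on $\rho^2$ being close to one.

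## 5 Conclusion

Safeguards calibrated to one RV comparison do not carry over unchanged to a menu of conduct models. Under homoskedasticity, a fixed instrument count cannot by itself prevent the worst-case coverage of a true model from vanishing as the menu grows. An $F$ screen of the orders derived here, combined with a fixed critical value, restores protection asymptotically. Under unrestricted heteroskedasticity the diagnostic itself must change.

These are worst-case results, and they do not show that any particular empirical finding is wrong. Our thresholds are sharp in order only. Tabulating their constants would be the next step toward applied use.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* 6, 170–176.

Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete & Computational Geometry* 10, 411–420.

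Bei, X., and M. Navjeevan (2026). Inference under first-order degeneracy. arXiv:2602.07377.

Chernozhukov, V., D. Chetverikov, and K. Kato (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

Duarte, M., L. Magnolfi, M. Sølvsten, and C. Sullivan (2024). Testing firm conduct. *Quantitative Economics* 15, 571–606. arXiv:2301.06720.

Fan, J., P. Hall, and Q. Yao (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? *Journal of the American Statistical Association* 102, 1282–1288.

Hansen, P. R., A. Lunde, and J. M. Nason (2011). The model confidence set. *Econometrica* 79, 453–497.

Lee, D. S., J. McCrary, M. J. Moreira, and J. Porter (2022). Valid $t$-ratio inference for IV. *American Economic Review* 112, 3260–3290.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Mathematics* 1807, 169–187.

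Rivers, D., and Q. Vuong (2002). Model selection tests for nonlinear dynamic models. *Econometrics Journal* 5, 1–39.

Schennach, S. M., and D. Wilhelm (2017). A simple parametric model selection test. *Journal of the American Statistical Association* 112, 1663–1674.

Shi, X. (2015). A nondegenerate Vuong test. *Quantitative Economics* 6, 85–121.

Stock, J. H., and M. Yogo (2005). Testing for weak instruments in linear IV regression. In *Identification and Inference for Econometric Models*. Cambridge University Press.

Vestre, A. (2026). Inference on the TSLS estimand with weak instruments and treatment effect heterogeneity. arXiv:2606.07871.

## Appendix A: Proofs

Write $\bar\Phi=1-\Phi$. A star denotes an independent copy of the centered Gaussian vector. We use the standard bound $\Pr(\chi_p>\sqrt p+x)\le e^{-x^2/2}$ and three published results.

- **Nazarov's inequality** (Chernozhukov et al., 2017, Theorem 1). The maximum of $p$ jointly normal variables with mean zero and variance one has density at most $\sqrt{2\log p}+2$.
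- **Ball (1993).** The standard Gaussian surface area of a convex set in $\mathbb R^d$ is at most $4d^{1/4}$. By the coarea formula, $\max_k|\theta_k'Z|$ then has density at most $4d^{1/4}$ for unit vectors $\theta_k$ and $Z\sim N(0,I_d)$.
- **Anderson (1955).** Adding an independent vector to a centered Gaussian vector cannot increase the probability of a convex set that is symmetric about zero.

We begin with three lemmas. Define
$$t(x;\lambda,v)=\frac{2v'x-\lambda\|x\|^2}{2\|v-\lambda x\|}.$$

**Lemma A.1.** *For $(\lambda,v)\ne0$, the set $\{x:t(x;\lambda,v)>c\}$ is, up to a null set, either empty or of the form*
$$\big\{x:\ \big\|x/\|x\|^2-u\big\|<1/(2c)\big\}.$$
*Each center $u$ is obtained by taking $v=u$ and $\lambda=\|u\|^2-1/(4c^2)$.*

*Proof.* The set is empty if $v=0$ and $\lambda>0$. Otherwise $s\lambda=s^2\|v\|^2-1/(4c^2)$ has a root $s>0$. Multiplying $(\lambda,v)$ by $s$ leaves $t$ unchanged, so we may assume $\lambda=\|v\|^2-1/(4c^2)$.

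Put $y=2v'x-\lambda\|x\|^2$. Since $\|v-\lambda x\|^2=\|v\|^2-\lambda y$,
$$y^2-4c^2\|v-\lambda x\|^2=(y-1)(y+4c^2\|v\|^2).$$
Thus $y>2c\|v-\lambda x\|$ if and only if $y>1$. The lemma follows from
$$\left\|\frac{x}{\|x\|^2}-v\right\|^2-\frac1{4c^2}=\frac{1-y}{\|x\|^2}.\qquad\square$$

For the next lemma, let $Z,Y_2,\dots,Y_M$ be jointly normal $d$-vectors, possibly with singular covariance. With independent $N(0,I_d)$ vectors $N_m$ and $\varepsilon>0$, set
$$X_1=Z+\varepsilon^{M+1}N_1,\qquad X_k=Z+\varepsilon^kY_k+\varepsilon^{M+1}N_k.\tag{3}$$
The last terms serve only to make $V$ positive definite. Let $s_k$ be the standard deviation of $Z'Y_k^*+Y_k'Z^*$ given $(Z,Y_k)$, and assume $s_k>0$ almost surely. Put
$$t_k=-Z'Y_k/s_k,\qquad G_k^0=-(Z'Y_k^*+Y_k'Z^*)/s_k.$$

**Lemma A.2.** *The following hold almost surely as $\varepsilon\to0$.*

*(i) If $k\ge2$ and either $l=1$ or $l>k$, then $T_{lk}\to t_k$ and $G_{lk}\to G_k^0$. If $Z$ and $Y_k$ are nonconstant, then $F_{lk}$ and $\rho$ converge to their values with difference $-Y_k$ and sum $Z$.*

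*(ii) Let $c>0$, and suppose $P^*(\max_k|G_k^0|\ge c')<\alpha$ for all $c'>c$. On the event $\max_kt_k>c$, both versions of the MCS drop model 1 for all small $\varepsilon$.*

*Proof.* Each statistic depends only on the difference and the sum of the pair, their starred versions, and their covariance. It is unchanged when the difference or the sum is rescaled by a positive constant. Part (i) follows because $(X_l-X_k)/\varepsilon^k\to-Y_k$ and $(X_l+X_k)/2\to Z$, and the starred versions and covariances converge likewise.

For (ii), part (i) gives $\limsup\hat c\le c$. Let $k$ be the smallest index that maximizes $t_k$. Then $T_{kj}\to t_j<t_k$ for $2\le j<k$, and $T_{kj}\to-t_k$ for every other $j\ne k$. So for small $\varepsilon$, $T_{1k}$ exceeds both $\hat c$ and every $T_{kj}$. While models 1 and $k$ both remain, the procedure can neither stop nor drop $k$. It must therefore drop model 1. $\square$

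**Lemma A.3.** *Let $H$ have distribution function $\Psi$ and density at most $B$. Suppose that, outside an event of probability at most $\delta$, we have $\Psi(\hat c+\gamma)\ge1-\alpha-\delta$ and an error implies $H>\hat c-\gamma$. Then the error has probability at most $\alpha+2\delta+2B\gamma$.*

*Proof.* Outside the exceptional event, an error implies $\Psi(H)\ge1-\alpha-\delta-2B\gamma$. The variable $\Psi(H)$ is uniform on $[0,1]$. $\square$

### Proof of Proposition 1

**Step (1): Upper bounds.** Rescale so that $X_1=Z\sim N(0,I_d)$. By homoskedasticity, $X_k=\kappa_kZ+R_k$, where $(R_2,\dots,R_M)$ is independent of $Z$ and $\operatorname{Var}(R_k)=\tau_k^2I_d$. Suppressing the index $k$,
$$\begin{aligned}\|X_1\|^2-\|X_k\|^2&=(1-\kappa^2)\|Z\|^2-2\kappa R'Z-\|R\|^2,\\ \hat\sigma_{1k}^2/4&=\|(1-\kappa^2)Z-\kappa R\|^2+\tau^2\|X_k\|^2.\end{aligned}\tag{4}$$
Hence $T_{1k}>c$ implies $t(Z;\kappa^2-1,-\kappa R)>c$ almost surely.

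Condition on all the $R_k$. Lemma A.1 then gives $\Pr(\max_kT_{1k}>c)\le\beta_d(M-1,c)$. Dropping model 1 requires $T_{1k}>q_1$ for some $k$, which gives the upper bound in (ii).

**Step (2): Lower bounds.** Given centers $v_k$, use (3) with $Z\sim N(0,I_d)$ and
$$Y_k=\lambda_kZ-2v_k,\qquad \lambda_k=\|v_k\|^2-1/(4c^2).$$
This design is homoskedastic, and $t_k=t(Z;\lambda_k,v_k)$. Lemmas A.1 and A.2(i), with Fatou's lemma, give the lower bound in (i). Since $|G_k^0|\le\|Z^*\|$, Lemma A.2(ii) applies with $c=q_d$ and gives the lower bound in (ii).

**Step (3): Part (iii).** The vector $Z/\|Z\|^2$ has density
$$(2\pi)^{-d/2}\|u\|^{-2d}e^{-1/(2\|u\|^2)}\le(2\pi)^{-d/2}(2d/e)^d.$$
A ball of radius $r=1/(2c)$ has volume at most $(2\pi e/d)^{d/2}r^d$. Multiplying these bounds and summing over the balls gives the upper bound.

For the lower bound, we cover the ball of radius $\varrho=rJ^{1/d}/3$ about zero. If $\varrho<r$, one ball suffices. Otherwise take a maximal $r$-separated subset. By comparison of volumes it has at most $(1+2\varrho/r)^d\le(3\varrho/r)^d=J$ points, and the open $r$-balls about these points form a cover. Thus $\beta_d(J,c)\ge\Pr(\|Z\|>1/\varrho)$. $\square$

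### Proof of Proposition 2

Choose scalars $v_k$ that attain $\beta_1(M-1,q_1)$ to within $\delta/2$. By continuity we may require $\lambda_k=v_k^2-1/(4q_1^2)\ne0$. With independent standard normal scalars $\zeta$ and $\zeta_k$, use (3) with
$$Z=\zeta\mathbf e_1,\qquad Y_k=(\lambda_k\zeta-2v_k)\mathbf e_1+(b+\tau_k\zeta_k)\mathbf e_2,\qquad \tau_k=|\lambda_k|\sqrt{\rho_0^{-2}-1}.$$
For $b>0$, only model 1 is true.

Both $Z$ and $Z^*$ are orthogonal to $\mathbf e_2$. Therefore $t_k=t(\zeta;\lambda_k,v_k)$ and $|G_k^0|=|\zeta^*|$, whatever the value of $b$. Lemmas A.1 and A.2 give (iii) for small $\varepsilon$.

In the limit, $|\rho|=|\lambda_k|/\sqrt{\lambda_k^2+\tau_k^2}=\rho_0$. Each coordinate makes a nonnegative contribution to (1), and the second contributes $\rho_0^2(b+\tau_k\zeta_k)^2/(2\lambda_k^2)$. Taking $b$ large and then $\varepsilon$ small gives (i) and (ii). $\square$

### Proof of Proposition 3

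Steps (1) and (2) prove part (i), and step (3) proves part (ii).

**Step (1): Rivals that can cause an error.** Use the notation of (4). Changing the sign of $X_k$ changes none of the statistics, so assume $\kappa_k\ge0$. For the pair $(1,k)$ we have $\sigma_\pm^2=(1\pm\kappa)^2+\tau^2$. Hence $\sigma_+\ge1$ and $\max\{|1-\kappa|,\tau\}\le\sigma_-$.

Fix $\delta\in(0,1/4)$ and put $r=\sqrt{d/\delta}$, $A=\sqrt{df}$, and $\eta=r/A$. Then $\Pr(\|Z\|>r)\le\delta$. Since $f\to\infty$, we have $\eta\to0$, and we may assume $\eta\le1/10$. The set
$$\mathcal P=\{k:\ A\sigma_-\le\|R_k\|\le3r\}$$
is independent of $Z$.

We claim that $\|Z\|\le r$, $T_{1k}>0$, and $F_{1k}\ge f$ together imply $k\in\mathcal P$. Under these conditions $\|X_k\|\le r$, so $\|U_+\|\le2r$. By (1),
$$\|U_-\|\ge\sqrt2A-2r\ge A+r.$$
Since $\sigma_-U_-=(1-\kappa)Z-R$, it follows that $\|R\|\ge A\sigma_-$. Also $\sigma_-\le2r/\|U_-\|\le1$, so $\kappa\le2$ and $\|R\|\le\|X_k\|+2\|Z\|\le3r$. This proves the claim.

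**Step (2): Linear approximation.** Let $k\in\mathcal P$ and $\|Z\|\le r$, and put $\theta_k=-R/\|R\|$. Then $\sigma_-\le3\eta$, $\sigma_-r\le\eta\|R\|$, and $\|X_k\|\le5r$. With absolute implied constants,
$$(1-\kappa^2)Z-\kappa R=\|R\|(\theta_k+O(\eta)),\qquad\hat\sigma_{1k}=2\|R\|(1+O(\eta)).$$
The first line of (4) is at most $2\|R\|(\theta_k'Z+O(\eta r))$. Therefore, for an absolute constant $C$ and $\gamma=C\eta r$,
$$T_{1k}\le|\theta_k'Z|+\gamma,\qquad G_{1k}=(\theta_k+w_k)'Z^*-2X_k'R_k^*/\hat\sigma_{1k},\qquad\|w_k\|\le C\eta.$$

Condition on all the $R_k$. If $\mathcal P$ is empty, an error requires $\|Z\|>r$. Otherwise let $H=\max_{k\in\mathcal P}|\theta_k'Z|$ have distribution function $\Psi$. The $R_k^*$ are jointly independent of $Z^*$. On $\|Z\|\le r$, Anderson's inequality thus gives
$$1-\alpha\le P^*\Big(\max_{k\in\mathcal P}|(\theta_k+w_k)'Z^*|\le\hat c\Big)\le\Psi(\hat c+\gamma)+\delta.$$
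On the same event, an undetected error of the fixed MCS implies $H>\hat c-\gamma$.

By the inequalities of Nazarov and Ball, the density of $H$ is $O(\min\{\sqrt{\log M},d^{1/4}\})$. Since $\eta r=\delta^{-1}\sqrt{d/f}$, Lemma A.3 yields
$$\mathcal E_0\le\alpha+2\delta+O\big(\delta^{-1}\sqrt{h_0/f}\big).$$
Take the limit along the sequence and then let $\delta\to0$.

**Step (3): Lower bound.** Here $d\to\infty$, because $f\ge1$ and $h_0\le d^{3/2}$. Let $J=\min\{M-1,\lfloor e^{\sqrt d}\rfloor\}$ and define $L$ by $\bar\Phi(L)=\alpha/(3J)$. Then $L^2$ is of order $\min\{\log M,\sqrt d\}$. We can therefore choose $r$ with
$$df=o(r^2),\qquad r=o(dL).$$

Use (3) with $Z\sim N(0,I_d)$ and $Y_k=-Z-2r\theta_k$, where the $\theta_k$ run through $J$ unit vectors, with repetitions if needed. There are at most $J$ distinct $G_k^0$, so a union bound shows that Lemma A.2(ii) applies with $c=L$. Every limiting $F$ equals $2r^2/d$, which eventually exceeds $f$. It remains to choose the directions so that $\Pr(\max_kt_k>L)\to1$.

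Draw them as $\nu_j/\|\nu_j\|$ with independent $\nu_j\sim N(0,I_d)$. Given $Z$, the variables $\nu_j'Z/\|Z\|$ are independent standard normals, and their maximum is $L+O_p(1/L)$. The component of the maximizing $\nu_j$ orthogonal to $Z$ is independent of this selection. Because $L^2=O(\sqrt d)$, both $\|\nu_j\|^2$ and $\|Z\|^2$ equal $d+O_p(\sqrt d)$.

For the maximizing direction $\theta_k$, it follows that
$$y=\theta_k'Z=(L+O_p(1/L))(1+O_p(d^{-1/2}))=L+O_p(1/L).$$
Using $d=o(r^2)$ and $L^2=o(d)$,
$$t_k=\frac{y+\|Z\|^2/(2r)}{\sqrt{1+2y/r+\|Z\|^2/r^2}}=y+\Big(\frac12+o_p(1)\Big)\frac dr.$$
Since $dL/r\to\infty$, this exceeds $L$ with probability tending to one. Some deterministic choice of directions does at least as well as the average. Finally, choose $\varepsilon$ small enough for each term of the sequence. $\square$

### Proof of Proposition 4

Steps (1) and (2) prove the upper bounds, and steps (3) to (5) prove the lower bounds. Each step covers both $F$ and $\tilde F$.

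**Step (1): Pairs that can cause an error.** For each pair, write $(X_m',X_k')'$ as its mean plus $V_{(mk)}^{1/2}N$, where $N\sim N(0,I_{2d})$. Then
$$\psi=\frac{\|X_m\|^2-\|X_k\|^2}{\ell_{mk}}=\psi_0+a'N+N'\Lambda N,$$
where $\Lambda$ is symmetric with operator norm one. If $m$ is best, then $\psi_0\le0$. With $\hat a=a+2\Lambda N$,
$$T_{mk}=\frac{\psi}{\|\hat a\|},\qquad G_{mk}=\frac{\hat a'N^*}{\|\hat a\|},\qquad\tilde F_{mk}=\frac{\|\hat a\|^2}{8d}.$$

Fix $\delta\in(0,1/4)$ and put $r=\sqrt{2d}+\sqrt{2\log(M^2/\delta)}$ and $A=\sqrt{df}$. Eventually $A\ge10r$. The event that $\|N\|\le r$ for all pairs has probability at least $1-\delta$, and we work on it. Let $\mathcal P$ be the nonrandom set of pairs with $\|a\|\ge A$.

We claim that a pair belongs to $\mathcal P$ if $\psi_0\le0$, $\psi>0$, and it passes the screen. If $\tilde F_{mk}\ge f$, then $\|a\|\ge\sqrt8A-2r\ge A$.

Suppose instead that the design is homoskedastic and $F_{mk}\ge f$. The eigenvalues that define $\ell_{mk}$ are $\sigma_+\sigma_-(\rho\pm1)/2$. Hence
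$$\|\hat a\|=\frac{2D}{1+|\rho|}\ge D,\qquad\psi=\frac{2U_-'U_+}{1+|\rho|}\ge U_-'U_+>0.$$
By (1) and (2),
$$2A^2\le\|\hat a\|^2+4\psi\le(\|a\|+2r)^2+4(\|a\|r+r^2)\le(\|a\|+4r)^2.$$
Again $\|a\|\ge A$, which proves the claim.

**Step (2): Linear approximation.** If $\mathcal P$ is empty, no error occurs on our event. Otherwise put $\gamma=4r^2/A$, and let $H_{mk}=a'N/\|a\|$ for pairs in $\mathcal P$. If $\psi_0\le0$, then
$$T_{mk}\le\frac{\|a\||H_{mk}|+r^2}{\|a\|-2r}\le|H_{mk}|+\gamma.$$
Also $\big\|\hat a/\|\hat a\|-a/\|a\|\big\|\le4r/A$. So with $P^*$-probability at least $1-\delta$, we have $|G_{mk}-H_{mk}^*|\le\gamma$ throughout $\mathcal P$.

The conditions of Lemma A.3 thus hold for $H=\max_{\mathcal P}|H_{mk}|$. Nazarov's inequality gives $B=2\sqrt{\log M}+2$. The error probability is at most $\alpha+2\delta+C_\delta\sqrt{h/f}$, where $C_\delta$ depends only on $\delta$. This proves the upper bounds.

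**Step (3): A design with equal fit.** Now let $f/h\to0$, so that $d+\log M\to\infty$. By passing to subsequences, we may assume that $M$ is bounded or tends to infinity. For an integer $K$, define $L$ by $\bar\Phi(L)=\alpha/(5K^2)$, and put $b=d+L^2$. We choose $K$ so that eventually
$$K^2+K\le M,\qquad L^2\asymp\log M,\qquad|d-L^2|\ge b/4.\tag{5}$$
If $M$ is bounded, take $K=1$. Otherwise, the choices $\lfloor M^{1/3}\rfloor$ and $\lfloor M^{1/12}\rfloor$ give values of $L^2\sim4\log K$ whose ratio tends to four. One of these values differs from $d$ by a factor of at least $5/3$, which gives (5).

Since $dh\asymp L^2b^2$ and $b\to\infty$, we can choose $r$ with
$$df+b=o(r^2),\qquad r=o(Lb).\tag{6}$$
With independent $N(0,I_d)$ vectors $\zeta_j$ and $\zeta_{ji}$, for $i,j\le K$, let
$$Z_j=r\mathbf e_1+\zeta_j,\qquad Y_{ji}=\tfrac12\zeta_j+\tfrac{\sqrt3}2\zeta_{ji}.$$
Set $X_j=Z_j$ for $j\le K$. Assign each $k>K$ a pair $(j,i)$, using every pair at least once, and set $X_k=Z_j+\varepsilon^kY_{ji}$. Add $\varepsilon^{M+1}N_m$ to every model as in (3). The design is homoskedastic, and all models have mean $r\mathbf e_1$, so all are best.

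Let $\varepsilon\to0$, and call the models that share a value of $j$ a cluster. Within a cluster, Lemma A.2(i) gives limits determined by some $(Y_{ji},Z_j)$, with $|\rho|=1/2$. Across clusters, the limits are the statistics comparing $Z_j$ with $Z_{j'}$, with $\rho=0$. There are at most $2K^2$ distinct limits of $|G_{mk}|$. Since $4K^2\bar\Phi(L)<\alpha$, we have $\limsup_{\varepsilon\to0}\hat c\le L$.

Because $L=o(r)$, the first coordinate of every $Z_j$ exceeds $r/2$ with probability tending to one. Both $2dF$ and $D^2$ are at least $(1-\rho^2)\|U_+\|^2$. On this event, every limiting $F$ and $\tilde F$ is therefore at least $r^2/(24d)$, which eventually exceeds $f$.

**Step (4): The extreme first coordinate.** Let $y_{ji}$ be the first coordinate of $Y_{ji}$. We show that
$$\max_{j,i}y_{ji}=L+O_p(1/L).\tag{7}$$
This is immediate if $K=1$, so let $K\to\infty$ and fix $x>0$. A union bound gives $\Pr(\max y_{ji}>L+x/L)\le e^{-x}$.

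For the other direction, put $u=L-x/L$. Then $\bar\Phi(u)\sim\alpha e^x/(5K^2)$. The sum of two distinct $y_{ji}$ in one cluster has variance $5/2$. Both exceed $u$ with probability at most $e^{-4u^2/5}=K^{-16/5+o(1)}$. By the second Bonferroni inequality, a given cluster contains an exceedance with probability at least
$$K\bar\Phi(u)-K^{-6/5+o(1)}=(1+o(1))\frac{\alpha e^x}{5K}.$$
Clusters are independent, so $\limsup\Pr(\max y_{ji}\le u)\le\exp(-\alpha e^x/5)$. This proves (7). By symmetry, the minimum is $-L+O_p(1/L)$.

**Step (5): Rejection.** Select the pair $(j,i)$ with the largest $y_{ji}$ if $d>L^2$, and the one with the smallest otherwise. Write $y=y_{ji}$, and let $w=r(1+o_p(1))$ be the first coordinate of $Z_j$. The other coordinates are independent of the selection. Hence
$$Y_{ji}'Z_j=wy+d/2+O_p(\sqrt d),\qquad D^2=w^2+wy+O_p(b).$$
The limiting statistic that compares this model with model $j$ is
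$$\frac{Y_{ji}'Z_j}{D}=y+\frac{d-y^2}{2w}+O_p\Big(\frac{\sqrt d}r+\frac{Lb}{r^2}+\frac{b^2}{r^3}\Big)=y+\frac{d-L^2}{2r}+o_p\Big(\frac br\Big).$$
The last equality uses $y^2=L^2+O_p(1)$, $b\to\infty$, and $b=o(r^2)$.

By (5), (7), and the choice of sign, the absolute value of this statistic is at least
$$L-O_p(1/L)+(1/8-o_p(1))\,b/r.$$
By (6), this exceeds $L$ with probability tending to one. Choose $\varepsilon$ small enough for each term of the sequence. Then, with probability tending to one, both screens are passed and the first round drops a best model. $\square$
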